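# A Short Proof of the Logical Characterization of GNNs with Mean Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Schönherr and Lutz showed that, relative to MSO, graph neural networks with mean aggregation, continuous combination functions and threshold classification are exactly as expressive as alternation-free modal logic. We give a short proof of the full theorem. The translation into logic takes one pigeonhole argument and one induction. It needs no intermediate logic, no collapse of MSO to first-order logic, and no van Benthem-style theorem. The converse translation uses a single four-neuron gate, which works for ReLU, truncated ReLU and sigmoid alike, and also for every non-affine twice continuously differentiable activation function.

## 1 Introduction

A graph neural network (GNN) classifies the vertices of a graph by repeatedly combining the feature vector of each vertex with an aggregate of the feature vectors of its successors. Since the work of Barceló et al. (2020), modal logics have served to describe which vertex properties can be computed in this way. The answer depends on the aggregation function.

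For the arithmetic mean, the answer is the main theorem of Schönherr and Lutz (2025). Suppose that combination functions are continuous and that classification is by a threshold. Then a property definable in monadic second-order logic (MSO) is expressible by a GNN with mean aggregation if and only if it is definable in alternation-free modal logic (AFML). Moreover, simple GNNs with truncated ReLU, ReLU or sigmoid activation suffice.

The original proof reaches AFML through first-order logic (FO), graded modal logic (GML) and modal logic (ML), and it imports two substantial theorems on the way. The purpose of this paper is to give a direct proof. Table 1 compares the two.

| Step | Original proof | This paper |
|---|---|---|
| MSO to FO | Elberfeld, Grohe and Tantau (2016) | not needed |
| FO to GML | Otto (2019) | not needed |
| GML to ML | scaling and modal games | not needed |
| Reaching AFML | AFML games, a uniform perturbation estimate, transfer of strategies | pigeonhole (Lemma 2) and one limit (Lemma 3) |
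| AFML to GNNs | two constructions and a simulation | one construction (Lemmas 4 and 5) |

*Table 1: Overview of the two proofs.*

Our argument compares what MSO and a GNN can see in a tree whose immediate subtrees have each been copied $c$ times, for a suitable constant $c$. An MSO formula sees only which types of subtrees occur. A GNN sees only an average. By repeating some of the subtrees, we can therefore move the output of the GNN while the MSO type stays fixed. The only fact about MSO that this requires is the textbook composition lemma, whose proof we recall in the appendix.

For the converse, we observe that a second difference of the activation function computes conjunction exactly, provided that truth is encoded by positivity. This covers many activation functions at no extra cost, which addresses a question of Schönherr and Lutz.

**Related Work.** The closest work is that of Schönherr and Lutz (2025), and we know of no other proof of their theorem. Three of our ideas are theirs: scaling a graph does not affect means, a strict threshold tolerates a small proportion of additional successors, and truth can be encoded by positive values. What changes here is that the additional successors are used to fix an MSO type directly, and that a limit of sequences replaces all estimates.

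The survey of Kuusisto and Lutz (2026) also passes from MSO to GML by the two imported theorems in Table 1. Ahvonen et al. (2024) and Ahvonen, Heiman and Kuusisto (2025) use automata to handle MSO for recurrent GNNs, and the former note that their method adapts to constant depth. Our Lemma 2 is in this finite-state tradition. It is the familiar idempotent power argument for finite semigroups.

Our characteristic formulas are depth-bounded versions of those for complete simulation; see Aceto et al. (2019). Finite disjunctions of characteristic formulas are standard in preservation theorems, and Wałęga and Cuenca Grau (2026) apply them to monotonic GNNs. Our gate is related to the four-neuron approximate multiplier of Lin, Tegmark and Rolnick (2017). For ReLU it is the minimum, which also serves as conjunction in Soeteman et al. (2026).

## 2 Preliminaries

Fix a finite non-empty set $\Pi$ of vertex labels. Graphs $G=(V,E,\pi)$ are finite and directed, with $\pi\colon V\to 2^\Pi$. We denote a pointed graph $(G,v)$ simply by $v$, and write $\mathcal N(v)$ for the set of successors of $v$. A *property* is an isomorphism-closed class of pointed graphs. Trees have their edges directed away from the root and are pointed at the root.

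**Graph Neural Networks.** For a function $y$ from pointed graphs to $\mathbb R^d$, let
$$My(v)=\frac1{|\mathcal N(v)|}\sum_{u\in\mathcal N(v)}y(u),$$
with $My(v)=0$ if $\mathcal N(v)=\emptyset$. The operator $M$ is linear.

A *Mean-GNN* with $L\ge1$ layers consists of combination functions $\mathsf{COM}^1,\dots,\mathsf{COM}^L$ and a classification function $\mathsf{CLS}$. The initial feature vector $x^0(v)$ is the $0/1$ encoding of $\pi(v)$, possibly padded with zeros, and layer $\ell$ computes the real vector
$$x^\ell(v)=\mathsf{COM}^\ell\big(x^{\ell-1}(v),\,Mx^{\ell-1}(v)\big).$$
The GNN *accepts* $v$ if $\mathsf{CLS}(x^L(v))=1$. All these vectors depend only on the part of the graph reachable from $v$.

In a *Mean$^{c,t}$-GNN*, every $\mathsf{COM}^\ell$ is continuous, and $\mathsf{CLS}(x)$ tests $x_i>\theta$ or $x_i\ge\theta$ for a fixed index $i$ and a fixed $\theta\in\mathbb R$. A GNN is *simple*, with *activation function* $f\colon\mathbb R\to\mathbb R$, if every combination function has the form $(x,z)\mapsto f(xC+zA+b)$. Here the matrices $C,A$ and the vector $b$ may depend on the layer, and $f$ acts on each component. The three activation functions of main interest are ReLU, $\max(0,x)$, truncated ReLU, $\min(\max(0,x),1)$, and sigmoid, $1/(1+e^{-x})$.

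**Modal Logic.** ML is built from the labels $P\in\Pi$ using Boolean connectives and $\Diamond$, where $v\models\Diamond\psi$ if some successor of $v$ satisfies $\psi$. We write $\Box$ for $\neg\Diamond\neg$, so $\Box\bot$ holds exactly at vertices without successors. The fragments AFML[1] and AFML[2] are given, respectively, by
$$
\begin{aligned}
\psi&::=P\mid\neg P\mid\Box\bot\mid\psi\wedge\psi\mid\psi\vee\psi\mid\Diamond\psi,\\
\vartheta&::=P\mid\neg P\mid\Diamond\top\mid\vartheta\wedge\vartheta\mid\vartheta\vee\vartheta\mid\Box\vartheta,
\end{aligned}
$$
and AFML is their union. By De Morgan's laws, the AFML[2] formulas are, up to equivalence, the negations of the AFML[1] formulas.

**Monadic Second-Order Logic.** We consider MSO formulas over $\{E\}\cup\Pi$ with one free vertex variable. For trees $s$ and $t$, write $s\equiv_q t$ if they satisfy the same such formulas of quantifier rank at most $q$. Let $s\triangleleft t$ be the tree obtained by attaching a disjoint copy of $t$ as a new subtree below the root of $s$. The following is the standard composition lemma (see Appendix A).

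**Lemma 1.** *The relation $\equiv_q$ has finitely many classes. If $s\equiv_q s'$ and $t\equiv_q t'$, then $s\triangleleft t\equiv_q s'\triangleleft t'$.*

**Notions of Expressive Power.** We work in the *uniform setting*, where one GNN or formula must define a property on all finite graphs. Each formalism is identified with the class of properties that it defines.

## 3 Uniform Setting: From GNNs to Logic

This section and the next prove the following theorem.

**Theorem 1** (Schönherr and Lutz 2025). *In the uniform setting,*
$$\text{Mean}^{c,t}\text{-GNN}\cap\text{MSO}\ \subseteq\ \text{AFML}\ \subseteq\ \text{simple Mean}^{c,t}\text{-GNN},$$
*where the activation function may be any of truncated ReLU, ReLU and sigmoid.*

For the first inclusion, fix a Mean$^{c,t}$-GNN with $L$ layers that is equivalent to an MSO formula of quantifier rank $q$. Write $\equiv$ for $\equiv_q$, let $K$ be the number of its classes, and put $c=K!$.

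For $a\subseteq\Pi$ and a list of trees $t_1,\dots,t_m$, let
$$a[t_1,\dots,t_m]$$
be the tree whose root is labeled $a$ and has, for each $i$, $c$ copies of $t_i$ attached to it. The list may be empty and may contain repetitions. We first determine what MSO sees in such a tree.

**Lemma 2.** *The $\equiv$-class of $a[t_1,\dots,t_m]$ depends only on $a$ and on the set of $\equiv$-classes of $t_1,\dots,t_m$.*

**Proof.** By Lemma 1, the operation $s\mapsto s\triangleleft t_i$ induces a map $T_i$ on the $K$ classes, and $T_i$ depends only on the class of $t_i$. Under iteration of $T_i$, every class enters a cycle within $K\le c$ steps, and the length of that cycle divides $c$. Hence $T_i^{2c}=T_i^c$.

The class of $a[t_1,\dots,t_m]$ is obtained by applying $T_1^c,\dots,T_m^c$ to the class of the single vertex $a[\,]$. These maps are idempotent. They also commute, since the order in which subtrees are attached is irrelevant. So only the set of these maps matters. ∎

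We next determine what the GNN sees. For $0\le k\le L$, collect the feature vectors up to layer $k$ in
$$X^k(v)=(x^0(v),\dots,x^k(v)).$$
For $1\le k\le L$ and $a\subseteq\Pi$, define $F_a^k(z_0,\dots,z_{k-1})=(y_0,\dots,y_k)$, where $y_0$ is the encoding of $a$ and $y_\ell=\mathsf{COM}^\ell(y_{\ell-1},z_{\ell-1})$. Then $F^k_a$ is continuous, and
$$X^k(v)=F^k_{\pi(v)}\big(MX^{k-1}(v)\big).\tag{1}$$

The *scaled unravelings* of a pointed graph $w$ with successors $w_1,\dots,w_m$ are the trees
$$U^0(w)=\pi(w)[\,],\qquad U^k(w)=\pi(w)\big[U^{k-1}(w_1),\dots,U^{k-1}(w_m)\big].$$
Taking every term $c$ times does not change a mean. So (1) and induction on $k$ give
$$X^k(U^k(w))=X^k(w).\tag{2}$$

Finally, we define *characteristic formulas* in AFML[1]. Let $\chi^0_v$ be the conjunction of all literals $P$ and $\neg P$ that hold at $v$. For $k\ge1$, let
$$
\chi^k_v=\begin{cases}\chi^0_v\wedge\Box\bot&\text{if }\mathcal N(v)=\emptyset,\\[2pt]
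\chi^0_v\wedge\bigwedge_{u\in\mathcal N(v)}\Diamond\chi^{k-1}_u&\text{otherwise,}\end{cases}
$$
omitting repeated conjuncts. By induction on $k$, we have $v\models\chi^k_v$, and only finitely many formulas $\chi^k_v$ arise as $v$ ranges over all pointed graphs.

The next lemma is the core of the proof. If $w$ satisfies $\chi^k_v$, then there are trees that look like $U^k(w)$ to MSO and almost like $v$ to the GNN.

**Lemma 3.** *Let $0\le k\le L$ and $w\models\chi^k_v$. Then there are trees $t_1,t_2,\dots$ such that*
$$t_n\equiv U^k(w)\ \text{ for all }n\qquad\text{and}\qquad\lim_{n\to\infty}X^k(t_n)=X^k(v).$$

**Proof.** We use induction on $k$. Since $w\models\chi^0_v$, the vertices $v$ and $w$ have the same label set $a$. If $k=0$, take $t_n=a[\,]$. The same choice works if $k\ge1$ and $v$ has no successors, because then $w$ has none either.

Otherwise, let $v_1,\dots,v_r$ be the successors of $v$, where $r\geq1$, and let $w_1,\dots,w_m$ be those of $w$. For each $i$ there is an index $j(i)$ with $w_{j(i)}\models\chi^{k-1}_{v_i}$. The induction hypothesis yields trees $s_{i,n}$ with
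$$s_{i,n}\equiv U^{k-1}(w_{j(i)})\qquad\text{and}\qquad\lim_{n\to\infty}X^{k-1}(s_{i,n})=X^{k-1}(v_i).$$
Put
$$t_n=a\big[\,U^{k-1}(w_1),\dots,U^{k-1}(w_m),\ \underbrace{s_{1,n},\dots,s_{r,n}}_{\text{each listed }n\text{ times}}\,\big].$$
The trees $s_{i,n}$ add no new $\equiv$-class to the list, so $t_n\equiv U^k(w)$ by Lemma 2. They do, however, dominate the mean. Using (2),
$$
MX^{k-1}(t_n)=\frac{\sum_{j=1}^m X^{k-1}(w_j)+n\sum_{i=1}^r X^{k-1}(s_{i,n})}{m+nr}
\ \longrightarrow\ \frac1r\sum_{i=1}^rX^{k-1}(v_i)=MX^{k-1}(v).
$$
By (1) and the continuity of $F^k_a$, it follows that $X^k(t_n)\to X^k(v)$. ∎

We can now write down the desired formula.

**Theorem 2.** *Every MSO-definable property that is expressed by a Mean$^{c,t}$-GNN with $L$ layers is defined by an AFML formula of modal depth at most $L$.*

**Proof.** Let $Q$ be the class of accepted pointed graphs if the threshold test uses $>$, and the class of rejected pointed graphs if it uses $\ge$. In both cases, $Q$ is defined by an MSO formula of quantifier rank $q$, and
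$$Q=\{v\mid X^L(v)\in O\}$$
for an open set $O$. We claim that $Q$ is defined by the AFML[1] formula
$$\psi=\bigvee_{v\in Q}\chi^L_v.$$
The disjunction is finite once repetitions are omitted. If it is empty, we read it as $P\wedge\neg P$.

If $w\in Q$, then $w\models\psi$ because $w\models\chi^L_w$. Conversely, let $w\models\chi^L_v$ with $v\in Q$, and take the trees $t_n$ from Lemma 3 for $k=L$. Since $O$ is open, some $t_n$ is in $Q$. Since $t_n\equiv U^L(w)$, also $U^L(w)\in Q$. By (2), $w\in Q$.

The GNN is thus equivalent to $\psi$ or to $\neg\psi$, and the latter is equivalent to an AFML[2] formula of the same depth. ∎

## 4 Uniform Setting: From Logic to GNNs

Call $f\colon\mathbb R\to\mathbb R$ *admissible* if it is continuous and there is an open interval $I$ on which it is convex or concave, but not affine. For ReLU and truncated ReLU we can take $I=(-1,1)$, and for sigmoid $I=(-\infty,0)$. Every non-affine twice continuously differentiable function is admissible too, as its second derivative is positive on some interval or negative on some interval. The second inclusion of Theorem 1 is therefore a special case of the following.

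**Theorem 3.** *For every admissible activation function, $\text{AFML}\subseteq\text{simple Mean}^{c,t}\text{-GNN}$ in the uniform setting.*

Fix an admissible $f$ and its interval $I$. To avoid writing out matrices, we use vector spaces of real-valued functions on pointed graphs. Let $\mathbf 1$ be the constant function with value $1$, let $\mathbf 1_P$ be the indicator function of the label $P$, and write $f(y)$ for $f\circ y$. Put
$$
\begin{aligned}
S_0&=\operatorname{span}\big(\{\mathbf 1\}\cup\{\mathbf 1_P\mid P\in\Pi\}\big),\\
S_{\ell+1}&=\operatorname{span}\big(\{\mathbf 1\}\cup\{f(y),\,Mf(y)\mid y\in S_\ell\}\big).
\end{aligned}
$$

**Lemma 4.** *For all $y_1,\dots,y_d\in S_\ell$, there is a simple Mean-GNN with activation $f$ and $\ell+1$ layers such that $x^{\ell+1}=(f(y_1),\dots,f(y_d))$.*

**Proof.** We use induction on $\ell$. It suffices to find $\ell$ layers such that each $y_j$ is a linear combination of $\mathbf 1$ and the components of $x^\ell$ and $Mx^\ell$, since the coefficients then give $b$, $C$ and $A$ for the last layer. For $\ell=0$, this holds by the definition of $x^0$. For $\ell>0$, the $y_j$ are linear combinations of $\mathbf 1$, $f(z_i)$ and $Mf(z_i)$ for finitely many $z_1,\dots,z_e\in S_{\ell-1}$. The induction hypothesis provides $\ell$ layers with $x^\ell=(f(z_1),\dots,f(z_e))$. ∎

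The only nonlinear operation we need is the following conjunction gate.

**Lemma 5.** *There are reals $p,\varepsilon,\lambda$ such that*
$$g(x,y)=\lambda\big(f(p+\varepsilon x)+f(p-\varepsilon y)-f(p+\varepsilon x-\varepsilon y)-f(p)\big)$$
*maps $[0,1]^2$ into $[0,1]$ and, on $[0,1]^2$, is positive exactly when $x>0$ and $y>0$.*

**Proof.** We may assume that $f$ is convex on $I$, since otherwise we consider $-f$ and change the sign of $\lambda$. A function that is locally affine on an interval is affine on it. So there is a $p\in I$ such that $f$ is not affine on any neighborhood of $p$. Choose $\varepsilon>0$ with $[p-\varepsilon,p+\varepsilon]\subseteq I$, and then $\lambda>0$ so small that $g\le1$ on $[0,1]^2$.

If $x=0$ or $y=0$, the four terms cancel. Now let $x,y\in(0,1]$. The points $p$ and $p+\varepsilon x-\varepsilon y$ lie in the interior of $J=[p-\varepsilon y,\,p+\varepsilon x]$. Since $f$ is convex and not affine on $J$, it lies strictly below its chord over $J$ at both points. The two points are symmetric about the midpoint of $J$, so the values of the chord at them add up to $f(p-\varepsilon y)+f(p+\varepsilon x)$. Hence $g(x,y)>0$. ∎

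For example, ReLU with $p=0$ and $\varepsilon=\lambda=1$ gives $g(x,y)=\min(x,y)$ on $[0,1]^2$.

**Proof of Theorem 3.** If $y,z\in S_\ell$, then the four arguments of $f$ in $g(y,z)$ belong to $S_\ell$. Hence both $g(y,z)$ and $Mg(y,z)$ belong to $S_{\ell+1}$. In particular $M\mathbf 1\in S_1$, because $g(\mathbf 1,\mathbf 1)$ is a positive multiple of $\mathbf 1$.

Say that a function $y$ *represents* a formula $\psi$ if its values lie in $[0,1]$ and $y(v)>0$ holds exactly when $v\models\psi$. If $y\in S_\ell$ represents $\psi$, then so does $g(y,y)\in S_{\ell+1}$. Representatives of two formulas can therefore always be moved into a common space.

By induction, every AFML[1] formula has a representative in some $S_\ell$. Indeed, if $y,z\in S_\ell$ represent $\psi,\psi'$, then we can use the following.

| Formula | $P$ | $\neg P$ | $\Box\bot$ | $\psi\vee\psi'$ | $\psi\wedge\psi'$ | $\Diamond\psi$ |
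|---|---|---|---|---|---|---|
| Representative | $\mathbf 1_P$ | $\mathbf 1-\mathbf 1_P$ | $\mathbf 1-M\mathbf 1$ | $(y+z)/2$ | $g(y,z)$ | $Mg(y,y)$ |

These are correct by Lemma 5, because a mean of non-negative numbers is positive exactly when one of them is, and because $M\mathbf 1$ is $1$ at vertices with a successor and $0$ elsewhere.

It remains to choose the output and the threshold. A non-constant convex or concave function on an open interval is strictly monotone on a subinterval. So there are reals $\alpha,\beta$ such that $h(u)=f(\alpha+\beta u)$ is strictly increasing on $[0,1]$. For the three functions in Theorem 1, we can take $h=f$. If $y\in S_\ell$ represents $\psi\in\text{AFML}[1]$, then
$$
v\models\psi\iff h(y(v))>h(0),\qquad\qquad v\models\neg\psi\iff h(1-y(v))\ge h(1).
$$
By Lemma 4, each of $h(y)$ and $h(\mathbf 1-y)$ is the output of a simple Mean-GNN with activation $f$, whose combination functions are continuous because $f$ is. This covers both AFML[1] and AFML[2]. ∎

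Theorems 2 and 3 together prove Theorem 1.

## 5 Conclusion

We have obtained the characterization of Mean$^{c,t}$-GNNs from the composition lemma, one limit and one convexity argument. We leave open whether Theorem 3 extends to all continuous non-polynomial activation functions.

Schönherr and Lutz also prove an upper bound for Mean-GNNs with arbitrary combination and classification functions. It follows from our argument as well, since Lemma 2 and equation (2) use neither continuity nor thresholds.

**Corollary 1.** *In the uniform setting, $\text{Mean-GNN}\cap\text{MSO}\subseteq\text{ML}$.*

**Proof.** By induction on $k$, for every $\equiv$-class $\tau$ there is an ML formula $\eta^k_\tau$ that holds at $w$ exactly when $U^k(w)\in\tau$. For $k=0$, the class of $U^k(w)$ is determined by $\pi(w)$. For $k>0$, by Lemma 2, it is determined by $\pi(w)$ and the truth values at $w$ of the finitely many formulas $\Diamond\eta^{k-1}_\sigma$. In both cases a Boolean combination gives $\eta^k_\tau$. By (2), the GNN accepts $w$ if and only if it accepts $U^L(w)$. It is thus equivalent to the disjunction of the $\eta^L_\tau$ over all classes $\tau$ whose members satisfy the MSO formula. ∎

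## References

Aceto, L.; Della Monica, D.; Fábregas, I.; and Ingólfsdóttir, A. 2019. When are prime formulae characteristic? *Theoretical Computer Science* 777.

Ahvonen, V.; Heiman, D.; and Kuusisto, A. 2025. Graph neural networks and MSO. arXiv:2505.07816.

Ahvonen, V.; Heiman, D.; Kuusisto, A.; and Lutz, C. 2024. Logical characterizations of recurrent graph neural networks with reals and floats. In *NeurIPS*. arXiv:2405.14606.

Barceló, P.; Kostylev, E. V.; Monet, M.; Pérez, J.; Reutter, J.; and Silva, J. P. 2020. The logical expressiveness of graph neural networks. In *ICLR*.

Elberfeld, M.; Grohe, M.; and Tantau, T. 2016. Where first-order and monadic second-order logic coincide. *ACM Transactions on Computational Logic* 17(4).

Kuusisto, A.; and Lutz, C. 2026. Where modal logic meets machine learning: Graph neural networks. arXiv:2612.02011.

Libkin, L. 2004. *Elements of Finite Model Theory*. Springer.

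Lin, H. W.; Tegmark, M.; and Rolnick, D. 2017. Why does deep and cheap learning work so well? *Journal of Statistical Physics* 168. arXiv:1608.08225.

Otto, M. 2019. Graded modal logic and counting bisimulation. arXiv:1910.00039.

Schönherr, M.; and Lutz, C. 2025. Logical characterizations of GNNs with mean aggregation. arXiv:2507.18145.

Soeteman, A.; Benedikt, M.; Grohe, M.; and ten Cate, B. 2026. How expressive are graph neural networks in the presence of node identifiers? arXiv:2601.21882.

Wałęga, P. A.; and Cuenca Grau, B. 2026. Preservation theorems for unravelling-invariant classes: A uniform approach for modal logics and graph neural networks. arXiv:2602.01856.

## A Proofs for Section 2

We recall the usual proof of Lemma 1. It uses two basic facts about MSO (Libkin 2004, Chapter 7).

1. Over a finite relational signature and a fixed finite set of free variables, there are only finitely many formulas of quantifier rank at most $q$, up to equivalence.
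2. We have $s\equiv_q s'$ if and only if Duplicator has a winning strategy in the following $q$-round game. In each round, Spoiler picks a vertex or a set of vertices in one tree, and Duplicator picks an object of the same kind in the other. Duplicator wins if the pair of roots and the pairs of chosen vertices form a partial isomorphism that also respects membership in corresponding chosen sets.

**Proof of Lemma 1.** Fact 1 shows that there are finitely many classes. For the second statement, Duplicator plays on $s\triangleleft t$ and $s'\triangleleft t'$ by running winning strategies for $(s,s')$ and $(t,t')$ side by side. A vertex is answered in the game to which it belongs. A set is split into its two parts, each part is answered in its own game, and Duplicator plays the union of the answers.

Each of the two games lasts at most $q$ rounds. So each yields a partial isomorphism that respects the chosen sets and maps root to root. The only edge between $s$ and $t$ leads from the root of $s$ to the root of $t$, and likewise for $s'$ and $t'$. The union of the two maps is therefore again such a partial isomorphism, and Fact 2 gives $s\triangleleft t\equiv_q s'\triangleleft t'$. ∎
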